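# User-level differentially private SGD with random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guo bounded the error of stochastic gradient descent (SGD) with random features when a single record is kept private. We improve both their privacy guarantee and their rate. Suppose that $n$ records belong to users who hold $m$ records each, and that each user's whole contribution must be protected. For every regularity $r\ge1/2$ and capacity $0<\alpha\le1$, we show that the minimax excess error is, up to logarithmic factors,
$$n^{-\frac{2r}{2r+\alpha}}+(n\epsilon)^{-\frac{4r}{2r+\alpha+1}}+\Big(\frac{m}{n^2\epsilon^2}\Big)^{\frac r{r+\alpha}}.$$
This holds once the number of users exceeds $1/\epsilon$ by logarithmic factors. A preconditioned SGD attains the rate without knowing the input distribution. In particular, polynomially many records per user can be protected at the price of one. For $m=1$, a single pass of SGD with output perturbation suffices.

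## §1 Introduction

SGD on random features [17] makes kernel regression practical for large samples and retains the optimal learning rates [5, 18]. Wang and Guo [24] made this method differentially private by perturbing its output. Their guarantee hides one record. A patient or a customer usually contributes many records, and then the whole contribution should be hidden [15]. This paper determines the price of that stronger guarantee.

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\rho_{\mathcal X}$. The *generalization error* $\mathcal E(f)=\int(f(x)-y)^2d\rho$ is smallest at the *regression function* $f_\rho(x)=\mathbb E[y\mid x]$. We observe $n\ge2$ independent records from $\rho$, divided among $U=n/m$ users with $m$ records each. Throughout, $0<\epsilon<1$, $0<\delta\le1/2$, and
$$\mu=\epsilon/\sqrt{\log(2/\delta)},\qquad \ell=\log(2n^2).$$

**Definition 1** (User-level differential privacy, [7, 15]). *Two datasets are neighbors if they differ only in the records of one user. An algorithm $\mathcal A$ is user-level $(\epsilon,\delta)$-DP if, for all neighbors $\mathcal S,\mathcal S'$ and all events $E$,*
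$$\mathbb P(\mathcal A(\mathcal S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal S')\in E)+\delta.\tag{1}$$

The notion used in [24] is the case $m=1$, and it is implied by (1) for any $m$.

**Lemma 1.1** ([7, Theorem A.1]). *Let $G$ be a standard Gaussian vector. If $\sigma\ge\sqrt2\|v-v'\|/\mu$, then $v+\sigma G$ and $v'+\sigma G$ satisfy (1).*

We consider kernels $K(x,x')=\mathbb E_\nu[\psi(x,\nu)\psi(x',\nu)]$, where $\psi$ is measurable and $|\psi|\le1$. Other bounds on $y$ and $\psi$ reduce to these by scaling. We draw $M=Dq$ independent copies $\nu_{kj}$ of $\nu$ and pool the features with independent uniform signs $s_{kj}$, as in feature hashing [11, 25]:
$$g_k(x)=\frac1{\sqrt q}\sum_{j=1}^qs_{kj}\psi(x,\nu_{kj}),\qquad\phi^0=\frac{(g_1,\dots,g_D)^\top}{\sqrt D},\qquad\phi(x)=\phi^0(x)\mathbf 1_{\{\|\phi^0(x)\|\le2\}}.\tag{2}$$

Write $[v]_\tau$ for the projection of a vector or scalar $v$ onto the centered ball of radius $\tau$. Let $b$ be a multiple of 8. For a list of vectors $v=(v_1,\dots,v_b)$, let $v_{(k)}$ be the vector of coordinatewise $k$-th smallest values, and put
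$$W_k=\|v_{(b+1-k)}-v_{(k)}\|,\qquad k^*=\min\big(\{k\le b/4:W_k\le4\tau\}\cup\{b/4\}\big),$$
$$c=\frac2b\sum_{k=b/4+1}^{3b/4}v_{(k)},\qquad F=c+\frac1b\sum_{u=1}^b[v_u-c]_{3\tau}.$$
The procedure $\mathrm{Mean}_\tau(v)$ draws a Laplace variable $Z$ of scale $2/\epsilon$ and an independent standard Gaussian vector $G$. It returns $F+\frac{40\tau}{b\mu}G$ if $k^*+Z\le3b/16$, and $0$ otherwise. Matrices are treated here as vectors with the Frobenius norm.

For a function $\zeta$ of one record, $\mathrm{Round}_\tau(\zeta)$ takes the next $b$ unused users, averages $\zeta$ over the records of each, and applies $\mathrm{Mean}_\tau$ to these $b$ averages.

---
**Algorithm 1** User-level private preconditioned SGD

**Input:** the data, the map $\phi$, parameters $\lambda,b,T,J$, radii $\tau_0,\tau_{j,t}$.

1. Set $\lambda_k=2^{T-k}\lambda$ and $A_0=\lambda_0I$.
2. For $k=1,\dots,T$, let $z=A_{k-1}^{-1/2}\phi(x)$ and let $V_k$ be the symmetric part of $\mathrm{Round}_{\tau_0}(zz^\top)$. Set $A_k=A_{k-1}^{1/2}V_kA_{k-1}^{1/2}+\lambda_kI$. If $A_k$ is not positive definite, replace it by $I$.
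3. Set $A=A_T$ and $a_0=0$. For each epoch $j=1,\dots,J$, start from $w_0=0$ and, for $0\le t<2T$, compute
$$\tilde v_t=\mathrm{Round}_{\tau_{j,t}}\big((\langle w_t,\phi(x)\rangle-y)A^{-1/2}\phi(x)\big),$$
$$w_{t+1}=w_t-A^{-1/2}\tilde v_t-\lambda A^{-1}(w_t-a_{j-1}).$$
End the epoch by setting $a_j=\frac1T\sum_{t=T+1}^{2T}w_t$.

**Output:** $\hat f_{priv}=[\langle a_J,\phi(\cdot)\rangle]_1$.

---

When $m=1$, no matrices are needed. We then use the phased scheme of Feldman, Koren and Talwar [8], with a different schedule.

---
**Algorithm 2** One-pass SGD with output perturbation

**Input:** the data, the map $\phi$, parameters $\lambda,T,\tau$.

Start from $w=0$. For each phase $k=1,\dots,T$:

1. Set $n_k=\lfloor n/(2k^2)\rfloor$, $\eta_k=2^{-k-1}/(n\lambda)$ and $\sigma_k=6\eta_k\tau/\mu$.
2. For each of the next $n_k$ records, update $w\leftarrow w-\eta_k[\langle w,\phi(x)\rangle-y]_\tau\,\phi(x)$.
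3. Add to $w$ an independent centered Gaussian vector with covariance $\sigma_k^2I$.

**Output:** $\hat f_{priv}=[\langle w,\phi(\cdot)\rangle]_1$.

---

Section 2 states the results and compares them with earlier work. Section 3 contains the error decomposition and the technical estimates. Section 4 proves the theorems.

## §2 Main results

Let $L$ be the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$. We assume that this space is separable and denote its norm by $\|\cdot\|_\rho$. The two assumptions are those of [24]. Without loss of generality $R,C_0\ge1$.

**Assumption 2.1.** *For some $r\ge1/2$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le R$.*

**Assumption 2.2.** *For some $0<\alpha\le1$ and all $t>0$, we have $\mathcal N(t):=\mathrm{Tr}(L(L+tI)^{-1})\le C_0t^{-\alpha}$.*

The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $r,\alpha,R,C_0$. Define
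$$\mathcal R(n,m,\epsilon)=n^{-\frac{2r}{2r+\alpha}}+(n\epsilon)^{-\frac{4r}{2r+\alpha+1}}+\Big(\frac m{n^2\epsilon^2}\Big)^{\frac r{r+\alpha}}.$$

Each upper bound below specifies a value of $\lambda$. If $\lambda>1$, the algorithm returns $0$. Otherwise its parameters are
$$N=C_0\lambda^{-\alpha},\qquad D=\lceil40\ell N\lambda^{1-2r}\rceil,\qquad q=\lceil(\lambda N)^{-2(1-r)_+}\rceil,$$
$$J=\lceil r\rceil,\qquad T=\lceil\log_2(16n)\rceil,\qquad b=8\Big\lfloor\frac U{8(2J+1)T}\Big\rfloor.$$
The radii in Algorithm 1 are $\tau_0=10\,\omega(m)/\sqrt\lambda$ and $\tau_{j,t}=30h_{j,t}\,\omega(m)$, where
$$\omega(s)=\frac\ell{s\sqrt\lambda}+\sqrt{\frac{N\ell}s},\qquad h_{j,t}=5^jR\Big(1+\frac{3\cdot2^{-t}}{\sqrt\lambda}\Big).$$

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold, and put $\tilde\epsilon=\mu\ell^{-5/2}$. There is $C_1=C_1(r,\alpha,R,C_0)\ge1$ with the following property. Suppose $U\epsilon\ge C_1\ell\log(n/\delta)$, and run Algorithm 1 with*
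$$\lambda=C_1\max\Big\{n^{-\frac1{2r+\alpha}},\ \Big(\frac{\ell^2}n\Big)^{\frac1{1+\alpha}},\ (n\tilde\epsilon)^{-\frac2{2r+\alpha+1}},\ \Big(\frac{\sqrt m}{n\tilde\epsilon}\Big)^{\frac1{r+\alpha}}\Big\}.$$
*If $r>1/2$, then*
$$\mathbb E\,\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\lesssim\mathcal R(n,m,\tilde\epsilon).$$
*If $r=1/2$, the same holds with $(\ell^2/n)^{1/(1+\alpha)}$ added to the right side.*

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold, and let $m=1$. Run Algorithm 2 with $\tau=20R$ and $\lambda=\max\{n^{-1/(2r+\alpha)},(n\mu)^{-2/(2r+\alpha+1)}\}$. It takes at most $n$ gradient steps, and*
$$\mathbb E\,\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\lesssim n^{-\frac{2r}{2r+\alpha}}+\Big(\frac{\log(2/\delta)}{n^2\epsilon^2}\Big)^{\frac{2r}{2r+\alpha+1}}.$$

**Theorem 3** (Privacy guarantee). *Under the condition on $U$ in Theorem 1, Algorithm 1 is user-level $(\epsilon,\delta)$-DP. Algorithm 2 is $(\epsilon,\delta)$-DP for $m=1$. Neither claim requires the data to satisfy Assumption 2.1 or 2.2.*

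**Theorem 4** (Lower bound). *There are a kernel of the above form and an absolute constant $c_0>0$ such that the following holds for all $r\ge1/2$, $0<\alpha\le1$, $n$, $m$, $\epsilon$ and $\delta\le1/n$. For every user-level $(\epsilon,\delta)$-DP estimator $\hat f$, some $\rho$ satisfying Assumptions 2.1 and 2.2 has*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\ge c_0\min\{1,\mathcal R(n,m,\epsilon)\}.$$
*If $U\epsilon\le1/4$, the right side can be replaced by $c_0$.*

Thus both the rate and the required number of users in Theorem 1 are optimal up to logarithms. Comparing the three terms shows that $\mathcal R(n,m,\epsilon)\simeq\mathcal R(n,1,\epsilon)$ exactly when
$$m\lesssim\max\Big\{\epsilon^2n^{\frac{2r}{2r+\alpha}},\ (n\epsilon)^{\frac{2(1-\alpha)}{2r+\alpha+1}}\Big\}.$$
For $\alpha<1$, this range is polynomially large even when privacy is the dominant source of error. The gain comes from preconditioning. The squared norm of $A^{-1/2}\phi(x)$ can be of order $1/\lambda$, but its mean is $O(N)$. The sum of one user's gradients therefore has squared fluctuation about $mN+1/\lambda$, rather than $m/\lambda$.

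The main theorem of [24] treats $m=1$, $\frac12<r\le1$ and $\frac{4-4r}{3-2r}<\alpha<1$. It uses at least $n^{(2r+1)/(2r+\alpha)}$ gradient steps and gives, up to logarithms,
$$n^{-\frac{2r}{2r+\alpha}}+\epsilon^{-2}n^{-\frac{4r+3\alpha-4-2r\alpha}{2r+\alpha}}.\tag{3}$$
For every $t>0$ we have $(n\mu)^{-4r/(2r+\alpha+1)}\le t^{2r}+t^{-1-\alpha}(n\mu)^{-2}$. Taking $t=n^{-1/(2r+\alpha)}$ shows that Theorem 2 reduces the second term of (3) by a factor of at least $n^{2/3}$. The extra restrictions on $r$ and $\alpha$ also disappear. For $r\le1$, we draw $M\simeq\ell\lambda^{-1-\alpha(2r-1)}$ features, which is of no larger order than in [24].

The closest later work is by Lee, Park and Ahn [14]. For $m=1$ they already improve on (3), using Gaussian process projections, and they prove minimax lower bounds. We therefore claim no priority for the record-level exponent. The point of Theorem 2 is that one pass of SGD on pooled random features attains it. Record-level rates for Besov classes are given in [3].

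User-level privacy has been studied for means and convex optimization [1, 15, 16], for finite-dimensional regression [20, 26], and for nonparametric problems in the local model [13, 27]. The best general tool we know for our problem is the computationally inefficient reduction of Ghazi et al. [9]. It runs a record-level learner with privacy parameter about $\epsilon^2/\sqrt m$. Even with the parameter $\epsilon/\sqrt m$ and an optimal learner, the resulting privacy term is $(m/(n\epsilon)^2)^{2r/(2r+\alpha+1)}$. Theorem 1 shows that this is suboptimal for every $\alpha<1$.

For example, take $r=1$, $\alpha=1/2$ and constant $\epsilon$, and ignore logarithms. The non-private rate is $n^{-4/5}$, while (3) is $n^{-1/5}$. The reduction retains $n^{-4/5}$ for $m\le n^{3/5}$. Theorem 1 retains it for $m\le n^{4/5}$, and no algorithm goes further. To our knowledge, the minimax dependence on $m$ in this problem was not known.

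Our bounds hold in expectation, whereas (3) holds with high probability over the sample. As in [24], the tuning uses the regularity and capacity parameters. We do not claim that the logarithmic factors are sharp.

## §3 Preliminaries

Define $S,S^0:\mathbb R^D\to L^2_{\rho_{\mathcal X}}$ by $Sw=\langle w,\phi(\cdot)\rangle$ and $S^0w=\langle w,\phi^0(\cdot)\rangle$. Put
$$C=S^*S,\qquad L_\phi=SS^*,\qquad L_D=S^0S^{0*}=\frac1D\sum_{k=1}^Dg_k\otimes g_k,$$
$$L_\lambda=L+\lambda I,\qquad C_\lambda=C+\lambda I,\qquad Q=\lambda L_\lambda^{-1},\qquad Q_\phi=\lambda(L_\phi+\lambda I)^{-1}.$$
Then $\mathbb EL_D=L$, $\|L\|\le1$ and $\mathrm{Tr}\,C\le4$. In the upper bounds we may assume $n^{-1/(2r+\alpha)}\le\lambda\le1$. This gives
$$\lambda\ge1/n,\qquad q\le n,\qquad1/n\le N/n\le C_0\lambda^{2r}.$$

### 3.1 Error decomposition

We have $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. Truncating $f$ to $[-1,1]$ does not increase this quantity and makes it at most 4. Events of probability $O(\lambda^{2r})$ therefore contribute $O(\lambda^{2r})$ to the expected error.

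Epoch $j$ of Algorithm 1 approximates the iterated Tikhonov step
$$w_j^*=C_\lambda^{-1}(S^*f_\rho+\lambda a_{j-1}).$$
Since $Sw_j^*-f_\rho=Q_\phi(Sa_{j-1}-f_\rho)$ and $\|Q_\phi\|\le1$, unrolling the epochs gives
$$\|Sa_J-f_\rho\|_\rho\le\|Q_\phi^Jf_\rho\|_\rho+\sum_{j=1}^J\|S(a_j-w_j^*)\|_\rho.\tag{4}$$

### 3.2 Technical estimates

We use four known inequalities.

**Lemma 3.1.**

(a) ([19, Lemma 2]) *Let $\zeta_1,\dots,\zeta_s$ be i.i.d. vectors in a Hilbert space, with norm at most $B$. With probability at least $1-n^{-2}$,*
$$\Big\|\frac1s\sum_i\zeta_i-\mathbb E\zeta_1\Big\|\le\frac{2B\ell}s+\sqrt{\frac{2\ell\,\mathbb E\|\zeta_1\|^2}s}.$$

(b) ([21, Theorem 7.7.1]) *Let $X_1,\dots,X_D$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $X_k\preceq I$. Suppose $\|\mathbb EX_1^2\|\le v$ and $\mathrm{Tr}\,\mathbb EX_1^2\le vd$, where $v,d\ge1$ and $D\ge10v$. Then $\frac1D\sum_kX_k\preceq\frac12I$ with probability at least $1-8de^{-D/(10v)}$.*

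(c) ([2, Theorem 6.12]) *Let $Z\ge0$ be a function of independent variables, and let $Z_k$ be a function of all but the $k$-th. If $0\le Z-Z_k\le1$ and $\sum_k(Z-Z_k)\le Z$, then $\mathbb Ee^{tZ}\le\exp((e^t-1)\mathbb EZ)$.*

(d) ([23, Theorem 6.1]) *A standard Gaussian $D\times1$ or $D\times D$ matrix has operator norm at most $3\sqrt D$ with probability at least $1-e^{-D/2}$.*

To obtain this form of (b), raise the top eigenvalue of $\mathbb EX_1^2$ to $v$. This gives a variance bound of intrinsic dimension at most $2d$. Then pass to the limit over finite-dimensional compressions.

**Lemma 3.2.** *Write $\psi_\nu=\psi(\cdot,\nu)$ and define a seminorm by $\Lambda(h)^2=\mathbb E[\|L_\lambda^{-1/2}\psi_\nu\|_\rho^2\langle\psi_\nu,h\rangle_\rho^2]$. Then*
$$\Lambda(h)\le\min\{\lambda^{-1/2}\|L^{1/2}h\|_\rho,\ \sqrt N\|h\|_\rho\},\tag{5}$$
$$\mathbb E\big[\|L_\lambda^{-1/2}g_1\|_\rho^2\langle g_1,h\rangle_\rho^2\big]\le3N\|L^{1/2}h\|_\rho^2+\Lambda(h)^2/q.\tag{6}$$

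*Proof.* Let $a=L_\lambda^{-1/2}\psi_\nu$ and $\beta=\langle\psi_\nu,h\rangle_\rho$. Then $\|a\|^2\le1/\lambda$, $\mathbb E\|a\|^2\le N$, $|\beta|\le\|h\|_\rho$ and $\mathbb E\beta^2=\|L^{1/2}h\|_\rho^2$. These facts give (5). After averaging over the signs, the left side of (6) equals
$$\frac1q\mathbb E[\|a\|^2\beta^2]+\frac{q-1}q\big(\mathbb E\|a\|^2\,\mathbb E\beta^2+2\|\mathbb E[\beta a]\|^2\big).$$
The Cauchy–Schwarz inequality now gives (6). □

**Lemma 3.3.** *For every $t>0$, we have $\mathbb E\,\mathrm{Tr}(C(C+tI)^{-1})\le C_0t^{-\alpha}$. There is also an event $\mathcal G$, determined by the features, such that $\mathbb P(\mathcal G^c)\lesssim\lambda^{2r}$ and, on $\mathcal G$,*
$$\|L_D-L_\phi\|\le n^{-3},\quad L_\phi+\lambda I\succeq\tfrac14L_\lambda,\quad\mathrm{Tr}(CC_\lambda^{-1})\le2N,\quad\|C_\lambda^{-1}S^*f_\rho\|\le2R.\tag{7}$$

*Proof.* Since $C\preceq S^{0*}S^0$, we have $\mathrm{Tr}(C(C+tI)^{-1})\le\mathrm{Tr}(L_D(L_D+tI)^{-1})$. The right side is concave in $L_D$, so Jensen's inequality gives the first claim. We prove the four bounds in (7) in order.

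For fixed $x$, the variable $g_k(x)$ is 1-sub-Gaussian, so $\mathbb Ee^{g_k(x)^2/4}\le\sqrt2$. Hence $\mathbb P(\|\phi^0(x)\|>2)\le2^{D/2}e^{-D}\le e^{-D/2}$. As $\|\phi^0(x)\|^2\le q$,
$$\mathbb E\|L_D-L_\phi\|^2\le4q\,\mathbb E\|S^0-S\|_{HS}^2\le4q^2e^{-D/2}\le4n^{-38}.$$
By Markov's inequality, the first bound fails with probability $O(1/n)$.

Next let $X_k=L_\lambda^{-1/2}(L-g_k\otimes g_k)L_\lambda^{-1/2}\preceq I$. The choice of $q$ gives $1/(q\lambda)\le N\lambda^{1-2r}$. Lemma 3.2 therefore yields
$$\mathbb EX_k^2\preceq\Big(3N+\frac1{q\lambda}\Big)LL_\lambda^{-1}\preceq vLL_\lambda^{-1},\qquad v=4N\lambda^{1-2r}.$$
By Lemma 3.1(b), $L_D+\lambda I\succeq\frac12L_\lambda$ except with probability $8Ne^{-\ell}\lesssim1/n$. Since $n^{-3}\le\lambda/4$, the second bound follows.

For the third bound, let $Z=\mathrm{Tr}(L_D(L_D+\lambda I)^{-1})$, and define $Z_k$ by omitting the $k$-th summand of $L_D$. Put $a=g_k/\sqrt D$ and $B=L_D-a\otimes a+\lambda I$. The Sherman–Morrison formula gives
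$$0\le Z-Z_k=\frac{\lambda\|B^{-1}a\|^2}{1+\langle a,B^{-1}a\rangle}\le\frac{\langle a,B^{-1}a\rangle}{1+\langle a,B^{-1}a\rangle}=\langle a,(L_D+\lambda I)^{-1}a\rangle.$$
The last quantities are at most 1 and sum to $Z$. Lemma 3.1(c) with $t=\log2$ gives $\mathbb P(Z>2N)\le(e/4)^N\lesssim\lambda^{2r}$.

Finally, the second bound implies
$$\|C_\lambda^{-1}S^*f_\rho\|\le\|(L_\phi+\lambda I)^{-1/2}f_\rho\|_\rho\le2\|L_\lambda^{-1/2}f_\rho\|_\rho\le2R.\qquad\square$$

**Lemma 3.4.** *If $v_1,\dots,v_b$ lie within distance $\tau$ of some point, then $k^*\le b/8$ and $F=\frac1b\sum_uv_u$.*

*Proof.* Translate the point to $0$. In each coordinate, pair the $k$ smallest values with the $k$ largest and use $s^2+t^2\ge(s-t)^2/2$. Summing over coordinates gives $kW_k^2/2\le b\tau^2$, so $W_{b/8}\le4\tau$. Jensen's inequality in each coordinate gives $\|c\|^2\le\frac2b\sum_u\|v_u\|^2\le2\tau^2$. Hence $\|v_u-c\|\le3\tau$, and no vector is clipped. □

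For Algorithm 1, we will verify in the proof of Theorem 1 that
$$b\ge\frac{32}\epsilon\log\frac{n^2}\delta,\qquad Tbm\simeq n,\qquad\gamma:=\omega(bm)+\frac{120\sqrt D\,\omega(m)}{b\mu}\le\frac{\sqrt\lambda}{120}.\tag{8}$$

**Lemma 3.5.** *Assume (8). Let $\zeta$ be a fixed function with values in $\mathbb R^D$ or $\mathbb R^{D\times D}$. Suppose $\|\zeta\|\le h/\sqrt\lambda$ and $\mathbb E\|\zeta\|^2\le h^2N$ in the Euclidean or Frobenius norm. Put $\tau=2h\omega(m)$ and $\sigma=40\tau/(b\mu)$, and let $\xi$ be the average of $\zeta-\mathbb E\zeta$ over the $bm$ records of a round. With probability at least $1-2b/n^2$,*
$$\mathrm{Round}_\tau(\zeta)=\mathbb E\zeta+\xi+\sigma G\qquad\text{and}\qquad\|\xi+\sigma G\|_{op}\le2h\gamma.\tag{9}$$

*Proof.* Apply Lemma 3.1(a) to each user and to the whole batch. Except with probability $(b+1)/n^2$, every user average lies within $\tau$ of $\mathbb E\zeta$, and $\|\xi\|\le2h\omega(bm)$. Lemma 3.4 then gives $F=\mathbb E\zeta+\xi$, and the test fails with probability at most $\frac12e^{-\epsilon b/32}\le n^{-2}$. By Lemma 3.1(d), $\|G\|_{op}\le3\sqrt D$ except with probability $n^{-2}$. □

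We call a round *successful* if (9) holds. Each round uses new users, so the lemma applies conditionally on the features and on all earlier rounds.

## §4 Proof of main results

### 4.1 Convergence analysis

The first proposition adapts the resolvent comparison of [18] to pooled features.

**Proposition 4.1.** $\mathbb E[\mathbf 1_{\mathcal G}\|Q_\phi^Jf_\rho\|_\rho^2]\lesssim\lambda^{2r}$.

*Proof.* Since $J\ge r$, we have $\|Q^Jf_\rho\|_\rho\le R\lambda^r$. Put $h_i=L_\lambda^{-1}Q^if_\rho$. The identity $Q_\phi-Q=Q_\phi(L-L_\phi)L_\lambda^{-1}$ gives
$$(Q_\phi^J-Q^J)f_\rho=\sum_{i=0}^{J-1}Q_\phi^{J-i}(L-L_\phi)h_i.$$
On $\mathcal G$ we have $\|Q_\phi L_\lambda^{1/2}\|\le2\sqrt\lambda$. Also $\|h_i\|_\rho\le1/\lambda\le n$. So the $i$-th summand has norm at most
$$2\sqrt\lambda\,\|L_\lambda^{-1/2}(L-L_D)h_i\|_\rho+n^{-2}.$$

We claim that $\Lambda(h_i)\le2R\sqrt{Nq}$. For $r\ge1$, this follows from (5) and $\|h_i\|_\rho\le R$. For $r<1$, split $h_i$ into its spectral components for eigenvalues of $L$ at most $\theta=\lambda N$ and above $\theta$. Apply the first bound of (5) to the former and the second bound to the latter:
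$$\Lambda(h_i)\le R\lambda^{-1/2}\theta^{r-1/2}+R\sqrt N\theta^{r-1}=2R\sqrt N\theta^{r-1}\le2R\sqrt{Nq}.$$
Since $\|L^{1/2}h_i\|_\rho\le R$, the independence of the $g_k$ and (6) give
$$\mathbb E\|L_\lambda^{-1/2}(L-L_D)h_i\|_\rho^2\le7R^2N/D.$$
The result follows from $\lambda N/D\le\lambda^{2r}$. □

The next step follows the recursive private preconditioning of Kamath, Li, Singhal and Ullman [12].

**Proposition 4.2.** *Assume (8) and fix features in $\mathcal G$. With probability at least $1-2bT/n^2$, the first $T$ rounds are successful, and then*
$$\tfrac45(C+\lambda_kI)\preceq A_k\preceq\tfrac65(C+\lambda_kI),\qquad0\le k\le T.\tag{10}$$

*Proof.* The case $k=0$ holds because $\lambda_0\ge16$ and $C\preceq4I$. Whenever (10) holds for $A_k$, the bounds (7) show that $z=A_k^{-1/2}\phi(x)$ satisfies
$$\|z\|^2\le5/\lambda,\qquad\mathbb E\|z\|^2=\mathrm{Tr}(A_k^{-1}C)\le5N/2.\tag{11}$$
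Assume (10) for $k-1$. By (11), Lemma 3.5 applies to $zz^\top$ with $h=5/\sqrt\lambda$. If round $k$ is successful, then
$$\|V_k-A_{k-1}^{-1/2}CA_{k-1}^{-1/2}\|_{op}\le10\gamma/\sqrt\lambda\le1/12.$$
Therefore $\pm(A_k-C-\lambda_kI)\preceq\frac1{12}A_{k-1}\preceq\frac15(C+\lambda_kI)$, which is (10). □

**Proposition 4.3.** *Assume (8) and fix features in $\mathcal G$. The event $\mathcal B$ that all rounds are successful has probability at least $1-2/n$, and*
$$\mathbb E[\mathbf 1_{\mathcal B}\|S(a_j-w_j^*)\|_\rho^2]\lesssim\lambda^{2r},\qquad1\le j\le J.$$

*Proof.* In epoch $j$, write $H=5^jR$, $h_t=h_{j,t}$ and $\Delta_t=A^{1/2}(w_t-w_j^*)$. We show by induction that, as long as all earlier rounds are successful,
$$\|w_j^*\|\le H,\qquad\|\Delta_t\|\le\sqrt\lambda\,h_t.\tag{12}$$
The first bound holds for $j=1$ by (7). In any epoch it implies the second bound at $t=0$, because $\|A\|\le6$.

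Given (12) at step $t$, inequality (11) shows that every record satisfies
$$|\langle w_t,\phi(x)\rangle-y|\le1+2H+\sqrt5h_t\le6h_t.$$
So Lemma 3.5 applies with $h=15h_t$. If the round is successful, then
$$\Delta_{t+1}=B\Delta_t-\xi_t-\sigma_tG_t,\qquad B=I-A^{-1/2}C_\lambda A^{-1/2}.\tag{13}$$
By (10), $\|B\|\le1/4$. Hence
$$\|\Delta_{t+1}\|\le\tfrac14\sqrt\lambda h_t+30h_t\gamma\le\tfrac12\sqrt\lambda h_t\le\sqrt\lambda h_{t+1}.$$

Note that $h_t\le H(1+2^{T-t})$. For $t\ge T$, the bounds (12) and $A\succeq\frac45\lambda I$ thus give $\|w_t-w_j^*\|\le\sqrt5H$. It follows that $\|a_j\|\le4H$ and $\|w_{j+1}^*\|\le2R+4H\le5H$. This closes the induction. There are at most $n/b$ rounds, so $\mathbb P(\mathcal B^c)\le2/n$.

On $\mathcal B$, unrolling and averaging (13) gives
$$A^{1/2}(a_j-w_j^*)=\frac1T\sum_{t=T+1}^{2T}B^t\Delta_0-\sum_{s=0}^{2T-1}\chi_sB_s(\xi_s+\sigma_sG_s),\qquad B_s=\frac1T\sum_{t=\max(s,T)+1}^{2T}B^{t-1-s}.$$
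Here $\chi_s$ is the indicator that all rounds before step $s$ were successful. The first sum has norm $O(4^{-T})$ on $\mathcal B$. We bound the second sum on the whole probability space. Since $\chi_s$, $A$ and $B_s$ are determined before step $s$, its terms are martingale differences.

When $\chi_s=1$, we have $\|B_s\|\le\frac4{3T}4^{-(T-s)_+}$, and so $\|B_s\|h_s\le3H/T$. The conditional second moment of $\xi_s$ is then at most $225h_s^2N/(bm)$. Moreover, $\|SA^{-1/2}\|^2\le5/4$ and $\|SA^{-1/2}\|_{HS}^2\le5N/2$. Using the operator norm for the $\xi_s$ and the Hilbert–Schmidt norm for the $G_s$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal B}\|S(a_j-w_j^*)\|_\rho^2]\lesssim16^{-T}+\frac N{Tbm}+\frac{N\omega(m)^2}{Tb^2\mu^2}\lesssim\frac Nn+\frac{N\gamma^2}D\lesssim\lambda^{2r}.\qquad\square$$

**Proof of Theorem 1.** The case $\lambda>1$ is trivial, so let $\lambda\le1$. Since $T\simeq\ell$, the first two conditions in (8) follow from the hypothesis on $U$ when $C_1$ is large. Substituting $bm\simeq n/\ell$ and the value of $D$ gives
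$$\frac{\gamma^2}\lambda\lesssim\frac{\ell^4}{n^2\lambda^2}+\frac{\ell^2}{n\lambda^{1+\alpha}}+\frac1{n^2\tilde\epsilon^2\lambda^{2r+\alpha+1}}+\frac m{n^2\tilde\epsilon^2\lambda^{2r+2\alpha}}\le\frac4{C_1}.$$
The hidden constant does not depend on $C_1$, so (8) holds for large $C_1$. Now (4), Lemma 3.3 and Propositions 4.1 and 4.3 bound the expected excess error by $O(\lambda^{2r})$. For $r>1/2$, the second entry in the definition of $\lambda$ is at most a constant times the first. □

**Proof of Theorem 2.** We show that the expected excess error is $O(\lambda^{2r})$. This is trivial unless $\lambda$ is below a sufficiently small constant, which we assume. Then $n$ is large, $n_k\ge n/(4k^2)$ for $k\le T$, and
$$t_k:=n_k\eta_k\simeq\frac{2^{-k}}{k^2\lambda},\qquad\sum_kt_k\le\frac1\lambda,\qquad\max\{\eta_1,\eta_1^2/\mu^2\}\le\lambda^{2r+\alpha-1}.\tag{14}$$

Number the steps $i=1,\dots,n'$. At step $i$, let $w_i$ be the current iterate, $\beta_i$ the step size and $e_i=\langle w_i,\phi(x_i)\rangle-y_i$. Let $G_i$ be the noise added after this step, which is zero unless a phase ends. With $\mathbb E_i$ denoting expectation given the features and the past, put
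$$\xi_i=[e_i]_\tau\phi(x_i)-\mathbb E_i\big[[e_i]_\tau\phi(x_i)\big],\qquad d_i=\mathbb E_i\big[(e_i-[e_i]_\tau)\phi(x_i)\big].$$
Then $\|\xi_i\|\le4\tau$ and $\mathbb E_i\xi_i\xi_i^\top\preceq\tau^2C$. Writing $\Pi_{s,i}=\prod_{s<j<i}(I-\beta_jC)$, we have $w_i=\bar w_i+X_i+Y_i$, where
$$\bar w_i=\sum_{s<i}\beta_s\Pi_{s,i}S^*f_\rho,\qquad X_i=\sum_{s<i}\Pi_{s,i}(G_s-\beta_s\xi_s),\qquad Y_i=\sum_{s<i}\beta_s\Pi_{s,i}d_s.$$
Since $\beta_j\le1/4$, we have $0\preceq\Pi_{s,i}\preceq I$. Telescoping gives $\sum_{s<i}\beta_sC\Pi_{s,i}\preceq I$. Together with (14), this yields $\|C_\lambda\sum_{s<i}\beta_s\Pi_{s,i}\|\le2$. Hence $\|\bar w_i\|\le4R$ on $\mathcal G$.

*Bias.* We have $f_\rho-S\bar w_{n'+1}=\prod_s(I-\beta_sL_\phi)f_\rho$. Also $e^{-t_1x}\lesssim(\lambda/(x+\lambda))^J$ for $x\ge0$. Therefore $\|f_\rho-S\bar w_{n'+1}\|_\rho\lesssim\|Q_\phi^Jf_\rho\|_\rho$, which Proposition 4.1 controls.

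*Clipping.* Fix features in $\mathcal G$ and a vector $\varphi$ with $\|\varphi\|\le2$. The martingale differences $\beta_s\langle\xi_s,\Pi_{s,i}\varphi\rangle$ are bounded by $8\tau\eta_1$. Their conditional variances are at most $\tau^2\beta_s^2\langle\varphi,C\Pi_{s,i}^2\varphi\rangle$, and these numbers sum to at most $4\tau^2\eta_1$. The Gaussian part of $\langle X_i,\varphi\rangle$ has variance at most $192\tau^2\eta_1^2/\mu^2$.

Let $\theta=(3r+1)\log(1/\lambda)\ge1$. By (14), $8\tau\eta_1\theta\le1$ for small $\lambda$. Successive conditioning, with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\mathbb Ee^{\pm\theta\langle X_i,\varphi\rangle}\le\exp\big(\theta^2\tau^2(4\eta_1+96\eta_1^2/\mu^2)\big)\le2.$$
Put $\Gamma_i=\mathbb E_i(|\langle X_i,\phi(x_i)\rangle|-9R)_+$. As $x_i$ is independent of $X_i$, we get $\mathbb E\Gamma_i\le4e^{-9R\theta}\le4\lambda^{3r+1}$. By Markov's inequality, $2\sum_i\beta_i\Gamma_i\le\lambda^r$ except with probability $8\lambda^{2r}$.

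If $\|Y_i\|\le R$, then $|e_i|\le11R+|\langle X_i,\phi(x_i)\rangle|$, and hence $\|d_i\|\le2\Gamma_i$. On the event just described, induction therefore gives $\|Y_i\|\le\lambda^r$ for all $i$. In particular, $\|SY_{n'+1}\|_\rho\le2\lambda^r$.

*Variance.* The noise from phase $k$ is contracted by phase $k+1$. Given any features, orthogonality bounds $\mathbb E\|SX_{n'+1}\|_\rho^2$ by
$$\sum_{k<T}\Big(\tau^2n_k\eta_k^2\,\mathrm{Tr}(C^2e^{-2t_{k+1}C})+\sigma_k^2\,\mathrm{Tr}(Ce^{-2t_{k+1}C})\Big)+16\tau^2n_T\eta_T^2+4\sigma_T^2.$$
For $j=1,2$ and $x\ge0$, we have $x^je^{-2x}\le x/(1+x)$. Lemma 3.3 thus gives $\mathbb E\,\mathrm{Tr}(C^je^{-2tC})\le C_0t^{\alpha-j}$. Now average over the features, and use $t_{k+1}\simeq t_k$, $\eta_T\le1/n$ and $\sum_kk^42^{-k\alpha}<\infty$:
$$\mathbb E\|SX_{n'+1}\|_\rho^2\lesssim\sum_k\Big(\frac{t_k^\alpha}{n_k}+\frac{t_k^{1+\alpha}}{n_k^2\mu^2}\Big)+\frac1n+\frac1{n^2\mu^2}\lesssim\frac{\lambda^{-\alpha}}n+\frac{\lambda^{-1-\alpha}}{n^2\mu^2}\le2\lambda^{2r}.$$
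Adding the three contributions and those of the exceptional events proves the theorem. □

### 4.2 Privacy analysis

The procedure $\mathrm{Mean}_\tau$ is an instance of propose-test-release [6]. Estimators with comparable guarantees for concentrated vectors appear in [1, 16, 22], and coordinatewise robust statistics are used for user-level privacy in [10]. We give a direct proof for our version.

**Lemma 4.1.** *If $b\ge32\epsilon^{-1}\log(1/\delta)$, then $\mathrm{Mean}_\tau$ is $(\epsilon,\delta)$-DP under replacement of one vector.*

*Proof.* Let $v,v'$ differ in one vector, and mark quantities computed from $v'$ by primes. Coordinatewise,
$$v_{(k-1)}\le v'_{(k)}\le v_{(k+1)}.\tag{15}$$
Hence $W'_{k+1}\le W_k$. By symmetry, the two values of $k^*$ differ by at most 1.

*Case 1: both values equal $b/4$.* Each run returns $0$ except with probability $\frac12e^{-\epsilon b/32}\le\delta$. So (1) holds.

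*Case 2: one value, say that for $v$, is smaller than $b/4$.* Then $W_{b/4}\le4\tau$. Summing (15) over the middle ranks gives $\|c-c'\|\le\frac2bW_{b/4}\le8\tau/b$. The map $c\mapsto c+[v_u-c]_{3\tau}$ is 1-Lipschitz, since the identity minus a projection onto a convex set is 1-Lipschitz. Therefore
$$\|F-F'\|\le8\tau/b+6\tau/b=14\tau/b.$$
On this pair of inputs, $k^*+Z$ satisfies (1) with parameters $(\epsilon/2,0)$. Since $40\ge28\sqrt2$, Lemma 1.1 shows that the noisy value of $F$ satisfies (1) with parameters $(\epsilon/2,\delta)$. The output is a function of these two independent quantities, so composition [7] gives (1). □

**Proof of Theorem 3.** The features do not depend on the data, and each user takes part in at most one round or phase. For neighboring datasets, the history before that round or phase has the same law. Everything after it is a randomized function of the history, its output and unchanged records. It therefore suffices to prove (1) for that single output, given the history.

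For Algorithm 1, this is Lemma 4.1. For Algorithm 2, a step on a common record multiplies the difference of two iterates by $I-\eta_ks\,\phi(x)\phi(x)^\top$ for some $s\in[0,1]$. This matrix has norm at most 1. The replaced record creates a difference of norm at most $4\eta_k\tau$. Since $6\ge4\sqrt2$, Lemma 1.1 applies. □

### 4.3 Lower bound

We use the score attack of Cai, Wang and Zhang [4], which is applied to users in [26]. Two different bounds on a user's score produce the two privacy terms.

**Proof of Theorem 4.** Let $\mathcal X=\{0,1,2,\dots\}$ and let $\nu$ be a sequence of independent uniform signs. Set $\psi(0,\nu)=0$ and $\psi(x,\nu)=\nu_x$ for $x\ge1$. Then $K(x,x')=\mathbf 1_{\{x=x'\ge1\}}$. The distributions below have finite support, so they also fit the compact setting of [24]. Put
$$p=\min\Big\{1,\ \max\Big\{n^{-\frac1{2r+\alpha}},\ (n\epsilon)^{-\frac2{2r+\alpha+1}},\ \Big(\frac{\sqrt m}{n\epsilon}\Big)^{\frac1{r+\alpha}}\Big\}\Big\},\qquad d=\lfloor p^{-\alpha}\rfloor,\qquad h=\frac{p^{r-1/2}}{64\sqrt d}.$$
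Give mass $p$ to each of the points $1,\dots,d$ and the remaining mass to $0$. For $\theta\in[-h,h]^d$, let $y\in\{-1,1\}$ have conditional mean $\theta_x$, with $\theta_0=0$.

The nonzero spectrum of $L$ is $p$, with multiplicity $d$. Both assumptions hold, because
$$\mathcal N(t)=\frac{dp}{p+t}\le d(p/t)^\alpha\le t^{-\alpha},\qquad\|L^{-r}f_\rho\|_\rho^2\le p^{1-2r}dh^2\le1.$$

Let $\hat\theta_k=[\hat f(k)]_h$. The excess error is at least $p\|\hat\theta-\theta\|^2$. Draw the $\theta_k$ independently from the density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$. Put $\Delta^2=\mathbb E\|\hat\theta-\theta\|^2$, and suppose for a contradiction that $\Delta\le h\sqrt d/(2\pi)$.

The score of user $u$ is
$$s_u=\sum_{(x,y)\text{ of user }u}\frac{y}{1+\theta_xy}\,\mathbf e_x,$$
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis and $\mathbf e_0=0$. Given $\theta$, the scores are independent and centered, with covariance at most $\frac43mpI$. The prior vanishes at $\pm h$, so integration by parts and the Cauchy–Schwarz inequality give
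$$\Sigma:=\sum_u\mathbb E\langle\hat\theta-\theta,s_u\rangle\ge d-\frac{\pi\sqrt d}h\Delta\ge\frac d2.\tag{16}$$
The covariance bound also gives
$$\Sigma\le\Delta\sqrt{4ndp/3}\le hd\sqrt{np}.\tag{17}$$

To use privacy, let $\hat\theta'$ be computed after replacing user $u$ by a copy that is independent given $\theta$. Put $V=\langle\hat\theta-\theta,s_u\rangle$ and $V'=\langle\hat\theta'-\theta,s_u\rangle$. Both are bounded in absolute value by $4h$ times the number of this user's records with $x\ne0$. Given $\theta$, the estimate $\hat\theta'$ is independent of $s_u$. Hence $\mathbb EV'=0$, and the counting bound and the covariance bound give
$$\mathbb E|V'|\le4h\min\{mdp,\sqrt{mdp}\}.$$
Condition on $\theta$ and both datasets, and integrate (1) over level sets. This yields
$$\mathbb EV_+\le e^\epsilon\mathbb EV'_++4mh\delta,\qquad\mathbb EV_-\ge e^{-\epsilon}\mathbb EV'_--4mh\delta.$$
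Thus $\mathbb EV\le2\epsilon\,\mathbb E|V'|+8mh\delta$. Summing over users and using $n\delta\le1$ and $h\le1/64$, we get
$$\Sigma\le8U\epsilon h\min\{mdp,\sqrt{mdp}\}+\tfrac18.\tag{18}$$

Substitute $h$ into (17) and (18), and use $d\ge p^{-\alpha}/2$. By the choice of $p$,
$$\frac\Sigma d\le\frac18+\frac14\min\Big\{\sqrt{np^{2r+\alpha}},\ n\epsilon\,p^{\frac{2r+\alpha+1}2},\ \frac{n\epsilon}{\sqrt m}\,p^{r+\alpha}\Big\}\le\frac38.$$
This contradicts (16). So some $\theta$ has expected excess error at least $ph^2d/(4\pi^2)=p^{2r}/(128\pi)^2$. The first claim follows because $p^{2r}\ge\frac13\min\{1,\mathcal R(n,m,\epsilon)\}$.

Finally, suppose $U\epsilon\le1/4$. If $m<4$, then $n\epsilon\le1$ and the first claim suffices. If $m\ge4$, then $U\delta\le1/4$. Replacing one user changes the output law by at most $\epsilon+\delta$ in total variation, so any two output laws are within $1/2$. Take $p=d=1$ and $\theta_1=\pm1/2$. For one of these two distributions, $\hat f(1)$ fails to have the sign of $\theta_1$ with probability at least $1/4$. Its expected excess error is then at least $1/16$. □
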